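# A Weyl Law for the Max-Plus Fundamental Solution of the Time-Varying Differential Riccati Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The max-plus fundamental solution $I(x,y)$ of a differential Riccati equation (DRE) is the lower envelope of the differences $V_{t_1}(x)-V_{t_2}(y)$ over a continuum of particular value functions. We ask how many value functions are needed to bring this envelope within $\varepsilon$ of $I$ on a product $X\times Y$ of convex bodies in $\mathbb R^n$. The answer is governed by
$$W(\varepsilon)=\omega_n^{-1}\sqrt{|X|\,|Y|\,|\det I_{12}|}\;(2/\varepsilon)^{n/2},$$
where $I_{12}$ is the mixed Hessian of $I$ and $\omega_n$ is the volume of the unit ball. At least $W/2$ are needed, for every $\varepsilon$ and for arbitrary terminal payoffs. For payoffs whose Hessians obey any fixed positive Lipschitz bound, the number is asymptotic to $\theta_nW$, where $\theta_n$ is the covering density of balls. The fractional covering number is asymptotic to $W$. The shapes of $X$ and $Y$ do not enter.

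The optimal families are built from DRE solutions whose terminal conditions come from a Monge–Ampère equation. A family generated by a single duality kernel can need exponentially more members. We also determine, up to the factor $\theta_n=O(n\log n)$, the size of the smallest max-plus basis for the problem, with no restriction on the basis functions.

## 1 Introduction

The solutions of a DRE are the Hessians of the value functions of a linear quadratic control problem. One max-plus kernel propagates all of these value functions.

This kernel was introduced by Fleming and McEneaney [10]. McEneaney [16] built a fundamental solution of the time-invariant DRE in a semiconvex dual space. Deshpande [8] treated time-varying coefficients and expressed the kernel as an envelope of particular solutions. Dower and Zhang [9] developed the corresponding primal space semigroup.

On the numerical side, Akian, Gaubert and Lakhoua [1] gave error bounds for max-plus finite elements. Gaubert, McEneaney and Qu [11], following Gruber [12], found the sharp asymptotics, of order $\varepsilon^{-n/2}$, for approximating one smooth function by quadratics with a prescribed common Hessian. Recently Akian, Gaubert, Liu and Qi [2] studied approximation by maxima of arbitrary separable functions, and noted that finitely many terms suffice for any accuracy.

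We study the finite form of Deshpande's envelope formula. Each particular solution gives an upper bound on the kernel, which is exact on a set of dimension at most $n$ in the $2n$-dimensional space of endpoints. How many solutions make the best bound accurate everywhere, and which ones should be taken? We obtain a lower bound valid at every accuracy, and exact asymptotics for regular payoffs and for weighted families. The same proofs estimate the max-plus rank of the kernel.

The closest earlier result is that of [11], which also involves the exponent $n/2$ and the density $\theta_n$. There the dictionary is fixed and has $n$ parameters, so the problem is to place balls in a given metric. Here an operator is approximated and the functions themselves are optimized. The lower bound must therefore hold for every dictionary, and the usual dictionaries turn out not to attain it.

Several ideas are borrowed.

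- The graph of an optimal transport map is a volume-maximizing spacelike submanifold, as shown by Warren [20] and by Kim, McCann and Warren [15]. This suggested our test set.
- Lemma 4.1 adapts the Alexandrov–Bakelman–Pucci argument that Cabré [5] and Brendle [3] used for isoperimetric inequalities.
- Localization to small cubes is as in [12], and Lemma A.3 is the random covering method of Rogers [17].
- For $n=1$, the agreement of our two bounds is an instance of the duality between chains and antichains. Headrick and Hubeny [13] give a Lorentzian form of that duality.

## 2 Optimal control problem

Fix $t_1<t_2$ and consider the $n\times n$ DRE
$$-\dot P_t=A(t)'P_t+P_tA(t)+C(t)+P_t\Sigma(t)P_t,\qquad \Sigma=\sigma\sigma',\quad C=C'. \tag{1}$$
A *payoff* is a function $\psi:\mathbb R^n\to\mathbb R\cup\{-\infty\}$ that is not identically $-\infty$. For the dynamics $\dot\xi_s=A(s)\xi_s+\sigma(s)u_s$, $\xi_{t_1}=x$, its value function is
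$$\mathcal S[\psi](x)=\sup_{u\in L_2}\left\{\int_{t_1}^{t_2}\Big(\tfrac12\xi_s'C(s)\xi_s-\tfrac12|u_s|^2\Big)\,ds+\psi(\xi_{t_2})\right\}.$$
The following assumption is in force throughout.

> **(A)** The coefficients are bounded and piecewise continuous, the system is controllable on every subinterval, and (1) has a symmetric solution on $[t_1,t_2]$. The sets $X,Y\subset\mathbb R^n$ of initial and final states are convex bodies, that is, compact convex sets with nonempty interior.

We recall the following from [8, Sections 2 and 3]. Let $P_t$ solve (1), and let
$$-\dot S_t=(A+\Sigma P_t)'S_t,\qquad -\dot Q_t=S_t'\Sigma S_t,$$
with $S_{t_2}$ invertible and $Q_{t_2}$ symmetric. Put $V_t^z(x)=\frac12x'P_tx+x'S_tz+\frac12z'Q_tz$. Then $V^z_{t_1}=\mathcal S[V^z_{t_2}]$, and for every payoff
$$\mathcal S[\psi](x)=\sup_y\{I(x,y)+\psi(y)\},\qquad I(x,y)=\tfrac12x'I_{11}x+x'I_{12}y+\tfrac12y'I_{22}y. \tag{2}$$
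Here $I_{12}=S_{t_1}(Q_{t_1}-Q_{t_2})^{-1}S_{t_2}'$ is invertible, and $P_{t_2}+I_{22}\prec0$. The envelope formula is
$$I(x,y)=\inf_{z\in\mathbb R^n}\big[V^z_{t_1}(x)-V^z_{t_2}(y)\big]. \tag{3}$$

By (2), every payoff satisfies $\mathcal S[\psi](x)-\psi(y)\ge I(x,y)$. We say that $\psi$ *resolves* $(x,y)$, at accuracy $\varepsilon$, if
$$\mathcal S[\psi](x)-\psi(y)\le I(x,y)+\varepsilon .$$
A finite family resolves every point of $X\times Y$ exactly when the finite envelope
$$\min_i\big[\mathcal S[\psi_i](x)-\psi_i(y)\big] \tag{4}$$
is within $\varepsilon$ of $I$ there. The envelope (4) is the largest max-plus kernel that propagates every $\psi_i$ correctly.

We count such families in three ways.

- $N(\varepsilon)$ is the least number of payoffs needed to resolve all of $X\times Y$.
- $N_\Lambda(\varepsilon)$ is the least number when each payoff is $C^2$ with a $\Lambda$-Lipschitz Hessian. No bound is placed on the Hessian itself. In particular $N_0$ counts quadratic payoffs.
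- $N^*(\varepsilon)$ is the fractional version of $N$. It is the infimum of the total weight of finitely many positively weighted payoffs, such that each point is resolved by payoffs of total weight at least $1$.

Clearly $N^*\le N\le N_\Lambda\le N_0$.

Let $|\cdot|$ denote volume, and let $\omega_n$ be the volume of the unit ball. Let $\theta_n$ be the least density of a covering of $\mathbb R^n$ by equal balls. For a convex body $J$ and an ellipsoid $\mathcal E$, the least number of translates of $r\mathcal E$ that cover $J$ is
$$(1+o(1))\,\frac{\theta_n|J|}{r^n|\mathcal E|}\qquad(r\to0); \tag{5}$$
see [12, 14]. One has $\theta_1=1$, and $\theta_n$ lies between constant multiples of $n$ and $n\log(n+1)$ [7, 17]. Define
$$W(\varepsilon)=\frac{\sqrt{|X|\,|Y|\,|\det I_{12}|}}{\omega_n}\left(\frac2\varepsilon\right)^{n/2}.$$

**Theorem 2.1.** *Assume* (A). *All limits below are taken as $\varepsilon\to0$.*

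(a) *For every $\varepsilon>0$, $\;N(\varepsilon)\ge N^*(\varepsilon)\ge\frac12W(\varepsilon)$.*

(b) $\lim N^*/W=1$.

(c) *For every $\Lambda>0$, $\;\lim N_\Lambda/W=\theta_n$.*

(d) *There is an absolute constant $c_0$ such that*
$$\theta_n\le\liminf N_0/W\le\limsup N_0/W\le c_0\,n\log(n+1).$$

*In particular, $1\le\liminf N/W\le\limsup N/W\le\theta_n$.*

*Proof.* The lower bounds are Theorem 3.3. The upper bounds are Theorems 4.2, 4.3 and 4.4. ∎

**Remark 2.2.** An extremal from $x$ to $y$ has terminal costate $-I_{12}'x-I_{22}y$. So $|X||Y||\det I_{12}|$ is the phase space volume of the extremals joining $X$ to $Y$. As in Weyl's law for eigenvalues, the leading term depends on the problem only through a phase space volume. In terms of the Riccati data,
$$|\det I_{12}|=\frac{|\det S_{t_1}\det S_{t_2}|}{\det(Q_{t_1}-Q_{t_2})}.$$

**Remark 2.3.** For unrestricted payoffs and $n\ge2$, we do not prove that $N/W$ converges. If the number of solutions is prescribed and one asks for the least error, the remaining asymptotic uncertainty is the factor $\theta_n^{2/n}=1+O(n^{-1}\log n)$.

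## 3 Lower Bounds

We first remove the diagonal blocks of the kernel. Put
$$p=I_{12}'x,\qquad K=I_{12}'X,\qquad f(y)=-\psi(y)-\tfrac12y'I_{22}y,\qquad r=\sqrt{\varepsilon/2}.$$
Let $f^*(p)=\sup_y\{p'y-f(y)\}$. By (2), $\mathcal S[\psi](x)=\frac12x'I_{11}x+f^*(p)$, so
$$\mathcal S[\psi](x)-\psi(y)-I(x,y)=\Delta_f(y,p):=f(y)+f^*(p)-p'y .$$
The problem is thus to cover $Y\times K$ by sets $\{\Delta_f\le2r^2\}$. We say that $f$ resolves the points of this set. The Hessians of $f$ and $\psi$ have the same Lipschitz constant, and
$$W=\frac{\sqrt{|Y||K|}}{\omega_nr^n}.$$

If $q$ is a quadratic with Hessian $H\succ0$, then
$$\Delta_q(y,p)=\tfrac12\big|H^{-1/2}(p-\nabla q(y))\big|^2 . \tag{6}$$
Resolving $Y\times K$ by quadratics with a given Hessian $H$ therefore amounts to covering $H^{-1/2}(K-HY)$ by balls of radius $2r$. By (5), the least number is
$$(1+o(1))\,\frac{\theta_n\,|K-HY|}{\sqrt{\det H}\;\omega_n(2r)^n}. \tag{7}$$

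### 3.1 The transport graph

Call a convex body *smooth* if its boundary is $C^\infty$ with positive curvature. For $n=1$ every interval counts as smooth. We use the regularity theorem for the Brenier map [4].

**Theorem 3.1** (Caffarelli [6], Urbas [19]). *If $Y$ and $K$ are smooth convex bodies, there is a convex function $\varphi$ on $Y$, of class $C^\infty$ up to the boundary, such that $\nabla\varphi$ is a diffeomorphism of $Y$ onto $-K$ and*
$$\det D^2\varphi=\kappa:=|K|/|Y|. \tag{8}$$

Write $H(z)=D^2\varphi(z)$, and fix $\lambda>0$ with $H(z)\succeq\lambda\,\mathrm{Id}$ on $Y$. Note that $W=\sqrt\kappa\,|Y|/(\omega_nr^n)$.

For the lower bounds we test a family only on the graph of $-\nabla\varphi$. Put
$$E_f=\{z\in Y:\ \Delta_f(z,-\nabla\varphi(z))\le2r^2\}.$$

**Lemma 3.2.** *Let $Y$ and $K$ be smooth. For every $f$, the set $E_f$ lies in a compact set $E\subset Y$ of diameter at most $2r/\sqrt\lambda$ such that*
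$$\sqrt\kappa\,|E|\le2\,\omega_nr^n\quad\text{for all }r>0,\qquad\quad \sqrt\kappa\,|E|\le(1+O(r))\,\omega_nr^n\quad\text{as }r\to0 .$$
*The implied constant does not depend on $f$.*

*Proof.* Assume $E_f\ne\emptyset$. Then $f$ has an affine minorant, and replacing $f$ by $f^{**}$ can only enlarge $E_f$. We may therefore assume that $f$ is lower semicontinuous, so that $E=E_f$ is compact. On $E$ define the finite Borel functions
$$a(z)=f(z)+\varphi(z),\qquad b(z)=f^*(-\nabla\varphi(z))+z'\nabla\varphi(z)-\varphi(z).$$
By the definition of $E$, we have $a+b\le2r^2$.

Let $z_1,z_2,w_1,w_2\in E$. Convexity of $\varphi$ and the definition of $f^*$ give
$$\varphi(z_i)+w_i'\nabla\varphi(w_i)-\varphi(w_i)\ge z_i'\nabla\varphi(w_i),$$
$$f(z_i)+f^*(-\nabla\varphi(w_j))\ge-z_i'\nabla\varphi(w_j).$$
Add the first inequality for $i=1,2$ and the second for $(i,j)=(1,2),(2,1)$. This gives
$$(z_1-z_2)'\big(\nabla\varphi(w_1)-\nabla\varphi(w_2)\big)\le a(z_1)+a(z_2)+b(w_1)+b(w_2). \tag{9}$$

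Take first $w_i=z_i$. The right side of (9) is then at most $4r^2$, so $\lambda|z_1-z_2|^2\le4r^2$. Fix $z_0\in E$. Since $H$ is Lipschitz, the same inequality shows that $H(z_0)^{1/2}E$ has diameter at most $2r(1+O(r))$. By the isodiametric inequality, its volume is at most that of a ball of this diameter. This is the second volume bound.

For the first bound, assume $|E|>0$ and let $s$ be a median of $a$ on $E$. The sets
$$E_-=\{z\in E:a(z)\le s\},\qquad E_+=\{z\in E:a(z)\ge s\}$$
both have volume at least $|E|/2$, and $b\le2r^2-s$ on $E_+$. Let $U_1$ and $U_2$ be the closed convex hulls of $E_-$ and $\nabla\varphi(E_+)$. By (8),
$$|U_1||U_2|\ge\kappa|E|^2/4.$$

For $z_i\in E_-$ and $w_i\in E_+$, the right side of (9) is at most $4r^2$. Passing to convex hulls,
$$U_2-U_2\subset4r^2(U_1-U_1)^\circ,$$
where $\circ$ denotes the polar body. The Brunn–Minkowski inequality gives $|U-U|\ge2^n|U|$. The Blaschke–Santaló inequality gives $|D||D^\circ|\le\omega_n^2$ for a symmetric convex body $D$; see [18] for both. Therefore
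$$4^n|U_1||U_2|\le|U_1-U_1|\,|U_2-U_2|\le(4r^2)^n\omega_n^2 .$$
Hence $\kappa|E|^2/4\le(\omega_nr^n)^2$. ∎

**Theorem 3.3.** *For all $\varepsilon>0$, $N^*\ge W/2$. Moreover $\liminf N^*/W\ge1$, and $\liminf N_\Lambda/W\ge\theta_n$ for every $\Lambda\ge0$.*

*Proof.* The counts increase with $Y$ and $K$, and every convex body contains smooth convex bodies of nearly the same volume. So we may assume that $Y$ and $K$ are smooth.

If the $f_i$ with weights $\alpha_i$ are admissible for $N^*$, then $\sum_i\alpha_i\mathbf 1_{E_{f_i}}\ge1$ on $Y$. Enlarge the sets as in Lemma 3.2 and integrate over $Y$. This proves the first two claims.

For the third, fix $\delta>0$. Choose finitely many disjoint closed cubes $Z\subset\operatorname{int}Y$, with centers $z_Z$ and total volume at least $(1-\delta)|Y|$. Take them so small that $H(z_Z)\preceq(1+\delta)H(z)$ for all $z$ in a neighborhood of $Z$.

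For small $r$, each $E_f$ meets at most one cube, by the diameter bound. Suppose $f$ has a $\Lambda$-Lipschitz Hessian and $E_f$ meets $Z$. Then Lemma A.1 of the appendix shows that $H(z_Z)^{1/2}E_f$ lies in a ball of radius $(1+\delta)r$. By (5), covering $Z$ takes at least
$$(1-o(1))\,\frac{\theta_n\sqrt\kappa\,|Z|}{\omega_n(1+\delta)^nr^n}$$
such sets. Sum over $Z$, and let $r\to0$ and then $\delta\to0$. ∎

## 4 Constructing the Particular Solutions

Section 3 used only an $n$-dimensional subset of $Y\times K$. We now show that resolving the rest of the product costs nothing more, to leading order, for $N^*$ and for $N_\Lambda$ with $\Lambda>0$.

Fix $\delta\in(0,\frac12]$. Choose smooth convex bodies $\tilde Y,\tilde K$ that contain $Y,K$ in their interiors, with
$$\sqrt{|\tilde Y||\tilde K|}\le(1+\delta)\sqrt{|Y||K|}.$$
In this section $\varphi$, $H$, $\kappa$ and $\lambda$ refer to the pair $(\tilde Y,\tilde K)$. For $z\in\tilde Y$ define the quadratic
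$$q_z(y)=\tfrac12(y-z)'H(z)(y-z)-\nabla\varphi(z)'(y-z). \tag{10}$$
The graph of $\nabla q_z$ meets the graph of $-\nabla\varphi$ above $z$, and their slopes there are opposite.

For $(y,p)\in Y\times K$, consider the function
$$F_{y,p}(z)=(z-y)'(\nabla\varphi(z)+p),\qquad z\in\tilde Y .$$
Differentiation in $z$ gives
$$\nabla F_{y,p}(z)=p+\nabla\varphi(z)+H(z)(z-y)=p-\nabla q_z(y), \tag{11}$$
$$D^2F_{y,p}(z)=2H(z)^{1/2}M(y,z)H(z)^{1/2}, \tag{12}$$
where
$$M(y,z)=\mathrm{Id}+\tfrac12\sum_{k=1}^n(z_k-y_k)\,H(z)^{-1/2}\,\partial_kH(z)\,H(z)^{-1/2}. \tag{13}$$
Call $\gamma=(y,p,z)$ a *contact triple* if $(y,p)\in Y\times K$ and $z$ minimizes $F_{y,p}$ over $\tilde Y$. Write $M_\gamma=M(y,z)$.

**Lemma 4.1.** *Every $(y,p)\in Y\times K$ belongs to a contact triple. The points $z$ of all contact triples form a compact subset of $\operatorname{int}\tilde Y$. For every contact triple,*
$$\nabla q_z(y)=p,\qquad M_\gamma\succeq0,\qquad\operatorname{tr}M_\gamma=n .$$

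*Proof.* Minimizers exist, and the contact triples form a compact set, by continuity and compactness.

Let $z\in\partial\tilde Y$, with outer normal $\nu$. Since $\nabla\varphi$ is a diffeomorphism with derivative $H$, the vector $\bar\nu=H(z)^{-1}\nu$ is an outer normal of $-\tilde K$ at $\nabla\varphi(z)$. By (11),
$$\bar\nu'\nabla F_{y,p}(z)=\bar\nu'\big(\nabla\varphi(z)-(-p)\big)+\nu'(z-y).$$
Both terms are positive, because $-p$ and $y$ are interior points of the convex bodies $-\tilde K$ and $\tilde Y$. Also $\bar\nu'\nu>0$. So $-\bar\nu$ points into $\tilde Y$ and is a direction of descent, and $z$ is not a minimizer.

At an interior minimizer, (11) and (12) give $\nabla q_z(y)=p$ and $M_\gamma\succeq0$. Finally,
$$\operatorname{tr}(H^{-1}\partial_kH)=\partial_k\log\det H=0$$
by (8), so (13) has trace $n$. ∎

To a contact triple $\gamma=(y,p,z)$ we attach the ellipsoid
$$\mathcal E_\gamma=\big\{v:\ |(M_\gamma+\delta\,\mathrm{Id})H(z)^{1/2}v|\le(1+3\delta)^{-1}\big\}.$$
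Since $0\preceq M_\gamma\preceq n\,\mathrm{Id}$, all these ellipsoids lie between two fixed balls about the origin. The arithmetic–geometric mean inequality gives $\det(M_\gamma+\delta\,\mathrm{Id})\le(1+\delta)^n$. Hence
$$|\mathcal E_\gamma|\ge\mu:=\frac{\omega_n}{\sqrt\kappa\,(1+3\delta)^{2n}},\qquad\quad\frac{|\tilde Y|}{\mu r^n}\le(1+3\delta)^{2n+1}\,W. \tag{14}$$

Lemma A.2 provides $\eta>0$ for which the following holds for all small $r$.

> **(R)** Let $\gamma=(y,p,z)$ and $\gamma_0=(y_0,p_0,z_0)$ be contact triples with $|z-z_0|\le\eta$ and $\|M_\gamma-M_{\gamma_0}\|\le\delta^2$. Then every $\zeta\in z+r\mathcal E_{\gamma_0}$ lies in $\tilde Y$, and $q_\zeta$ resolves $(y,p)$.

Here and below $\|\cdot\|$ is the operator norm. Taking $\gamma_0=\gamma$, we see that every point of $Y\times K$ is resolved by a set of parameters $\zeta$ of volume at least $\mu r^n$.

**Theorem 4.2.** $\limsup N^*/W\le1$.

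*Proof.* The grid $G=\tilde Y\cap r^2\mathbb Z^n$ has $(1+o(1))|\tilde Y|r^{-2n}$ points. The $\mathcal E_\gamma$ contain a fixed ball, so each $z+r\mathcal E_\gamma$ contains at least $k=(1-O(r))\mu r^{-n}$ points of $G$, uniformly in $\gamma$.

Give the weight $1/k$ to each $q_\zeta$ with $\zeta\in G$. By (R) this family is admissible. Its total weight is $(1+o(1))|\tilde Y|/(\mu r^n)$. Apply (14) and let $\delta\to0$. ∎

An unweighted family is harder to construct. The shape of $\mathcal E_\gamma$ depends on $y$, so a set of parameters that is economical for one $y$ need not be so for another. We allow the parameter of each function to change with $y$.

**Theorem 4.3.** *For every $\Lambda>0$, $\limsup N_\Lambda/W\le\theta_n$.*

*Proof.* We choose three lengths $L$, $h$ and $\ell$, in that order. None of them depends on $r$.

*Step 1: cells in the state variable.* Choose $L\le\eta/\sqrt n$ such that $\|M(y,z)-M(y_0,z_0)\|\le\delta^2$ whenever $y,y_0\in Y$, $z,z_0\in\tilde Y$, and both $|y-y_0|$ and $|z-z_0|$ are at most $\sqrt nL$. Let $B$ range over the closed cubes of the grid $L\mathbb Z^n$ that meet $Y$.

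*Step 2: the cell walls.* For $h<L/8$, let $Y'$ be the set of points of $Y$ within distance $2h$ of a grid hyperplane. It is covered by a bounded number of boxes $\Pi$ with one side $4h$ and the other sides bounded, uniformly in $h$.

Apply (7) to $\Pi\times K$, using the diagonal Hessian with entry $1/h$ in the thin direction and $1$ in the others. The numerator in (7) stays bounded as $h\to0$, and the determinant is $1/h$. So for small $r$, the set $Y'\times K$ is resolved by $O(\sqrt h)\,r^{-n}$ quadratics. Fix $h$ so that this number is at most $\delta W$.

Choose smooth functions $\chi_B$, compactly supported in $\operatorname{int}B$, with $\chi_B=1$ at the points of $B$ whose distance from $\partial B$ is at least $h$.

*Step 3: cells in the parameter.* Let $\ell\le L$. Let $Z$ range over the closed cubes of the grid $\ell\mathbb Z^n$ that contain the point $z$ of some contact triple, and let $z_Z$ be the center of $Z$. For small $\ell$ these cubes lie in $\operatorname{int}\tilde Y$, so there are at most $|\tilde Y|/\ell^n$ of them. Put
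$$m=\big\lfloor(1+\delta)\theta_n\ell^n/(\mu r^n)\big\rfloor .$$

Consider a pair $(Z,B)$. If there is a contact triple $\gamma_0=(y_0,p_0,z_0)$ with $y_0\in B$ and $z_0\in Z$, fix one, independently of $r$. By (5) and (14), for small $r$ we can cover $Z$ by translates
$$\zeta_{Z,B,i}+r\mathcal E_{\gamma_0},\qquad i=1,\dots,m,$$
each of which meets $Z$. Repetitions are allowed. If there is no such triple, put $\zeta_{Z,B,i}=z_Z$ for all $i$. In both cases, for small $r$, we have $\zeta_{Z,B,i}\in\tilde Y$ and $|\zeta_{Z,B,i}-z_Z|\le\sqrt n\,\ell$.

*Step 4: gluing.* Define
$$f_{Z,i}=q_{z_Z}+\sum_B\chi_B\,\big(q_{\zeta_{Z,B,i}}-q_{z_Z}\big). \tag{15}$$
The coefficients of $q_z$ are Lipschitz in $z$. So the second and third derivatives of the sum in (15) have norm at most $c_1\ell$ on $\mathbb R^n$, where $c_1$ does not depend on $\ell$ or $r$. Fix $\ell$ small enough for Step 3 and such that $c_1\ell\le\min(\lambda,\Lambda)$. Then each $f_{Z,i}$ is convex and has a $\Lambda$-Lipschitz Hessian.

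*Step 5: verification.* Let $y\in Y\setminus Y'$ and $p\in K$. Take a contact triple $(y,p,z)$ and cubes $B\ni y$, $Z\ni z$. Let $\gamma_0$ be the triple fixed for $(Z,B)$. Since $\mathcal E_{\gamma_0}$ is symmetric, some $\zeta=\zeta_{Z,B,i}$ lies in $z+r\mathcal E_{\gamma_0}$. By Step 1 and (R), $q_\zeta$ resolves $(y,p)$.

Let $\hat y$ solve $\nabla q_\zeta(\hat y)=p$. By (6), $|\hat y-y|\le2r/\sqrt\lambda$, which is less than $h$ for small $r$. So $f_{Z,i}=q_\zeta$ near both $y$ and $\hat y$. Both functions are convex with gradient $p$ at $\hat y$, and hence
$$f_{Z,i}^*(p)=p'\hat y-q_\zeta(\hat y)=q_\zeta^*(p).$$
Thus $f_{Z,i}$ resolves $(y,p)$.

Adding the quadratics of Step 2 and using (14), we get, for small $r$,
$$N_\Lambda\le m|\tilde Y|/\ell^n+\delta W\le\big((1+3\delta)^{2n+2}\theta_n+\delta\big)W .$$
Let $\delta\to0$. ∎

Gluing can be avoided at the cost of a factor $O(\log(n+1))$.

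**Theorem 4.4.** *There is an absolute constant $c_0$ with $\limsup N_0/W\le c_0\,n\log(n+1)$.*

*Proof.* Take $\delta=1/(2n)$. Choose cubes $Z\subset\operatorname{int}\tilde Y$ as in Step 3 above, with diameter at most $\eta$, and so small that
$$\|M(y,z)-M(y,z_Z)\|\le\delta^2/4\qquad(y\in Y,\ z\in Z).$$

Fix $Z$. Among the contact triples with $z\in Z$, choose a maximal family $\gamma_j=(y_j,p_j,z_j)$ whose matrices $M_{\gamma_j}$ are pairwise more than $\delta^2$ apart. By (13), the matrices $M(y_j,z_Z)-\mathrm{Id}$ lie in a linear space of dimension at most $n$. They have norm at most $n+1$ and are pairwise at least $\delta^2/2$ apart. Comparing volumes in that space bounds the size $J$ of the family:
$$J\le\big(1+4(n+1)/\delta^2\big)^n .$$

Lemma A.3 gives a periodic set $\mathcal P$ that meets every translate of every $\mathcal E_{\gamma_j}$. Since $(1-\delta)^{-n}\le2$, its density is at most $\rho/\mu$, where
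$$\rho=2\Big(1+n\log\big(1+16n^2(n+1)\big)+n\log 4n\Big).$$

Let $\gamma=(y,p,z)$ be a contact triple with $z\in Z$. By maximality, $\|M_\gamma-M_{\gamma_j}\|\le\delta^2$ for some $j$. Pick $\zeta\in r\mathcal P\cap(z+r\mathcal E_{\gamma_j})$. By (R), $q_\zeta$ resolves $(y,p)$.

The points $\zeta$ so obtained lie within $O(r)$ of $Z$, so there are at most $(1+o(1))\rho|Z|/(\mu r^n)$ of them. Sum over $Z$ and use (14). The claim follows because $(1+3\delta)^{2n+1}\le3e^3$ and $\rho=O(n\log(n+1))$. ∎

### 4.1 Algorithm

In the original variables, the construction reads as follows.

1. Compute $I_{12}$ and $I_{22}$. Slightly enlarge $Y$ and $I_{12}'X$ to smooth bodies $\tilde Y$ and $\tilde K$.
2. Solve $\det D^2\varphi=|\tilde K|/|\tilde Y|$ with $\varphi$ convex and $\nabla\varphi(\tilde Y)=-\tilde K$.
3. Select parameters $\zeta$ as in Theorem 4.4, and take the payoffs $\psi_\zeta(y)=-q_\zeta(y)-\frac12y'I_{22}y$. They correspond to the DRE (1) with terminal conditions
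$$P_{t_2}=-I_{22}-D^2\varphi(\zeta).$$
To reach the constant $\theta_n$, use the functions (15) and the quadratics of Step 2 in place of the $q_\zeta$.
4. Propagate the payoffs and form the envelope (4).

The procedure uses the kernel in its first step. Its purpose is to exhibit a short representation, and it is not a faster way to compute the matrices $I_{jk}$.

## 5 Duality kernels and max-plus bases

### 5.1 A single duality kernel

Formula (3) uses one solution of (1). Since $S_{t_2}$ is invertible, the payoffs $V^z_{t_2}$ are, up to constants, all the quadratics with Hessian $P=P_{t_2}$. For any symmetric $P$ with $P+I_{22}\prec0$, let $N^P(\varepsilon)$ be the least number of quadratics with Hessian $P$ that resolve $X\times Y$.

**Theorem 5.1.** *Let $H=-(P+I_{22})$ and $K=I_{12}'X$. Then*
$$\lim_{\varepsilon\to0}\frac{N^P}{\theta_nW}=\beta:=\frac{|K-HY|}{2^n\sqrt{|K|\,|HY|}}\ge1,$$
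*with equality if and only if $-K$ is a translate of $HY$. If $X$ is an ellipsoid and $Y$ is a parallelepiped, then for every system satisfying* (A) *and every such $P$,*
$$\beta\ge2^{-n}\sum_{k=0}^n\binom nk\sqrt{\frac{\omega_k\,\omega_{n-k}}{\omega_n}}\ \ge\ c_2\,n^{-3/4}\,2^{n/4},$$
*where $c_2>0$ is an absolute constant and $\omega_0=1$.*

*Proof.* The limit is (7). By the Brunn–Minkowski inequality,
$$|K-HY|^{1/n}\ge|K|^{1/n}+|HY|^{1/n}\ge2\big(|K||HY|\big)^{1/(2n)}.$$
Equality holds in both places exactly when $K$ and $-HY$ are positively homothetic and have equal volume.

The ratio $\beta$ is unchanged if the same invertible linear map is applied to $K$ and $HY$, or if either is translated. So assume that $K$ is the unit ball and $HY$ is spanned by $v_1,\dots,v_n$.

For $T\subset\{1,\dots,n\}$, let $d_T$ be the $|T|$-dimensional volume spanned by the $v_i$ with $i\in T$, and put $d_\emptyset=1$. Steiner's formula for a parallelepiped [18] reads
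$$|K-HY|=\sum_T\omega_{n-|T|}\,d_T .$$
We have $d_Td_{T^c}\ge|HY|$. Averaging the terms for $T$ and $T^c$ therefore gives
$$|K-HY|\ge\sum_T\sqrt{\omega_{|T|}\,\omega_{n-|T|}\,|HY|},$$
which is the first bound.

For the second bound, keep only the term $k=\lfloor n/2\rfloor$. By Stirling's formula, $2^{-n}\binom nk$ has order $n^{-1/2}$, and $\omega_k\omega_{n-k}/\omega_n$ has order $2^{n/2}n^{-1/2}$. ∎

**Remark 5.2.** For an ellipsoid and a box, even the best duality kernel needs $2^{n/4}$ times more solutions than the quadratics of Theorem 4.4, up to a power of $n$. In general, some single kernel attains the constant $\theta_n$ exactly when the Brenier map from $Y$ to $-K$ is affine.

### 5.2 The smallest max-plus basis

Call functions $a_1,\dots,a_R:X\to\mathbb R\cup\{-\infty\}$ an *$\varepsilon$-basis* if they have the following property. For every payoff $\psi$ that is bounded above and equals $-\infty$ outside $Y$, there are coefficients $\alpha_i\in\mathbb R\cup\{-\infty\}$ with
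$$\mathcal S[\psi]-\varepsilon\le\max_i(a_i+\alpha_i)\le\mathcal S[\psi]\quad\text{on }X .$$
Let $R(\varepsilon)$ be the least size of an $\varepsilon$-basis.

**Corollary 5.3.** *For every $\varepsilon>0$, $R(\varepsilon)\ge W(\varepsilon)/2$. As $\varepsilon\to0$,*
$$1\le\liminf R/W\le\limsup R/W\le\theta_n ,$$
*and there are $\varepsilon$-bases consisting of at most $(c_0+o(1))\,n\log(n+1)\,W$ quadratics.*

*Proof.* We may discard any $a_i$ that is identically $-\infty$. The $a_i$ form an $\varepsilon$-basis if and only if there are functions $b_i:Y\to\mathbb R\cup\{-\infty\}$ with
$$I(x,y)-\varepsilon\le\max_i\{a_i(x)+b_i(y)\}\le I(x,y)\quad\text{on }X\times Y. \tag{16}$$
To obtain $b_i(y)$, use the payoff that is $0$ at $y$ and $-\infty$ elsewhere. For the converse, take $\alpha_i=\sup_Y(b_i+\psi)$. Thus $R(\varepsilon)$ is the max-plus $\varepsilon$-rank of the kernel.

Given $f$, put
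$$a(x)=\tfrac12x'I_{11}x-f^*(-I_{12}'x),\qquad b(y)=\tfrac12y'I_{22}y-f(y). \tag{17}$$
Then $I-a-b=\Delta_f(y,-I_{12}'x)\ge0$.

Conversely, suppose $a_i+b_i\le I$ on $X\times Y$ and $b_i\not\equiv-\infty$. Define $f$ on $Y$ so that $b=b_i$ in (17), and put $f=+\infty$ elsewhere. Then $a_i\le a$, so $a$ may replace $a_i$ in (16).

Hence $R(\varepsilon)$ equals the count $N(\varepsilon)$ for the pair $(-X,Y)$, which has the same $W$. Also, $a$ is quadratic when $f$ is a strictly convex quadratic. Theorems 2.1 and 4.4 complete the proof. ∎

## 6 Conclusion

The number of particular solutions needed to represent the max-plus fundamental solution of a DRE is governed by the square root of a phase space volume. It is never less than $W/2$. It is asymptotic to $\theta_nW$ for payoffs whose Hessians obey a fixed positive Lipschitz bound, and its fractional version is asymptotic to $W$.

The lower and upper bounds both come from the Monge–Ampère equation (8). The graph of its gradient is the hardest part of $Y\times K$ to resolve, and its Hessians supply the terminal conditions that resolve the rest. The lower bound also applies to every max-plus basis for the value functions with final states in $Y$. For that class, no change of dictionary improves the order $\varepsilon^{-n/2}$.

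Two constants remain undetermined for $n\ge2$. We do not know whether irregular payoffs can do better than $\theta_nW$, or whether quadratic payoffs alone always attain it.

## A Appendix

The first lemma improves the diameter bound of Lemma 3.2 to containment in an ellipsoid. This is where the regularity of the payoffs is used.

**Lemma A.1.** *In the setting of Section 3.1, fix $\Lambda\ge0$ and a compact set $Y_0\subset\operatorname{int}Y$. Suppose that $r$ is small, that $f$ has a $\Lambda$-Lipschitz Hessian, and that $E_f$ meets $Y_0$. Then there is $c\in Y$ such that*
$$|H(c)^{1/2}(z-c)|\le r(1+O(r))\qquad\text{for all }z\in E_f .$$
*The threshold for $r$ and the implied constant do not depend on $f$.*

*Proof.* Put $a=f+\varphi$. For $z\in E_f$ and $w\in Y$, insert the bound $f^*(-\nabla\varphi(z))\ge-\nabla\varphi(z)'w-f(w)$ into the definition of $E_f$. This gives
$$a(w)-a(z)\ge\varphi(w)-\varphi(z)-\nabla\varphi(z)'(w-z)-2r^2 . \tag{18}$$

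Fix $z_0\in E_f\cap Y_0$. For small $r$, the closed ball of radius $3r/\sqrt\lambda$ about $z_0$ lies in $\operatorname{int}Y$. On its boundary, (18) gives $a(w)-a(z_0)\ge\frac92r^2-2r^2>0$. So $a$ has a critical point $c$ inside this ball.

Let $z\in E_f$. By Lemma 3.2, $|z-c|=O(r)$, so the reflected point $w=2c-z$ lies in $Y$. Expand $a$ about $c$. The linear terms vanish, the quadratic terms at $w$ and $z$ agree, and the Lipschitz constant of $D^2a$ is bounded independently of $f$. Hence $a(w)-a(z)=O(r^3)$.

The right side of (18) equals $2(z-c)'H(c)(z-c)-2r^2+O(r^3)$. Therefore $(z-c)'H(c)(z-c)\le r^2+O(r^3)$. ∎

**Lemma A.2.** *In the setting of Section 4, there are $\eta,r_0>0$ such that* (R) *holds for $r\le r_0$.*

*Proof.* Choose $\eta$ such that $\|H(z)^{1/2}H(z_0)^{-1/2}-\mathrm{Id}\|\le\delta^2/n$ whenever $|z-z_0|\le\eta$.

Let $\gamma$, $\gamma_0$ and $\zeta$ be as in (R). Then $|\zeta-z|=O(r)$ uniformly, so $\zeta\in\tilde Y$ for small $r$ by Lemma 4.1. Put
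$$s=\frac r{1+3\delta},\qquad v_0=H(z_0)^{1/2}(\zeta-z),\qquad v=H(z)^{1/2}(\zeta-z).$$
We have $|(M_{\gamma_0}+\delta\,\mathrm{Id})v_0|\le s$ and $M_{\gamma_0}\succeq0$. So $|M_{\gamma_0}v_0|\le s$ and $|v_0|\le s/\delta$. Since $\|M_\gamma\|\le n$,
$$|M_\gamma v|\le|M_{\gamma_0}v_0|+\|M_\gamma-M_{\gamma_0}\|\,|v_0|+n|v-v_0|\le(1+2\delta)s .$$

Now $\nabla F_{y,p}(z)=0$. Taylor's formula, with (11) and (12), gives
$$\tfrac12\big|H(\zeta)^{-1/2}(p-\nabla q_\zeta(y))\big|=|M_\gamma v|+O(r^2),$$
uniformly over the triples. For small $r$ the right side is at most $(1+3\delta)s=r$. By (6), $\Delta_{q_\zeta}(y,p)\le2r^2$. ∎

**Lemma A.3.** *Let $\mathcal E_1,\dots,\mathcal E_J$ be ellipsoids centered at $0$, each of volume at least $\mu$, and let $0<\delta<1$. There is a periodic set that meets every translate of every $\mathcal E_j$ and has at most*
$$\frac{1+\log J+n\log(2/\delta)}{(1-\delta)^n\,\mu}$$
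*points per unit volume.*

*Proof.* Shrink the ellipsoids so that each has volume $\mu$. Work on a flat torus $\mathbb T$ that is large enough for all of them to embed. Put $k=J(2/\delta)^n$.

For each $j$, choose a maximal family of disjoint translates $c+\frac\delta2\mathcal E_j$ in $\mathbb T$. Call the corresponding sets $c+(1-\delta)\mathcal E_j$ the *targets*. Comparing volumes, there are at most $k|\mathbb T|/\mu$ targets in all.

By maximality, for every $x$ and $j$ one of the chosen centers $c$ lies in $x+\delta\mathcal E_j$. Then $x+\mathcal E_j$ contains the target $c+(1-\delta)\mathcal E_j$. So it suffices to meet every target.

Take a Poisson process on $\mathbb T$ of intensity $(1-\delta)^{-n}\mu^{-1}\log k$. It misses each target with probability $1/k$. Add one point in each missed target. The expected total number of points is at most
$$\frac{|\mathbb T|}{\mu}\big((1-\delta)^{-n}\log k+1\big).$$
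Some outcome has no more points than this. Its lift to $\mathbb R^n$ is the required set. ∎
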